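# Sharp Limits for the Jacobian Lens of a Bayes Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Ostrow et al. (2026) computed the Jacobian lens (J-lens) of the Bayes filter for a hidden Markov model whose tokens either reveal the hidden state or say nothing. There the lens ranks latents by their persistence and rotation. We determine how much of this survives when tokens are generated in any other way. We consider stationary finite models, and perturb the log-belief along features that evolve linearly in expectation. The mean Jacobians then satisfy a single matrix inequality. Conversely, for any hidden chain with positive transition probabilities, every summable solution of the inequality is approximated arbitrarily well by a finite model made of copies of that chain and memoryless hidden keys.

For summable mean Jacobians this gives several sharp limits. The lens assigns each mode an effective eigenvalue in a hyperbolic disc around the true one, with a radius set by how well the mode can be decoded. The long-window lens is at most four times the relaxation time of the hidden chain, however long the filter remembers. Its leading direction recovers a slow mode that is decoupled from the other features and not too well decoded, with an error of order the square root of the ratio of timescales. Finally, a hard window of $H$ lags can give weight of order $\log H$ to a latent with no persistence, and we find the exact constant.

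## 1 Introduction

Gurnee et al. (2026) proposed reading the hidden states of a language model through its Jacobian, averaged over prompts and later token positions. This J-lens has since been compared with least-squares regression (Yan et al., 2026) and applied to recurrent states (Wang and Reid, 2026). Hidden Markov models (HMMs) are a natural test of what it measures, because transformers trained on them represent the beliefs of the Bayes filter (Shai et al., 2024).

Ostrow et al. (2026) carried out such a test. They factor the lens into a magnitude $a$, a lag coherence $\rho_\tau$ and a context coherence $\rho_c$, and relate these to Lyapunov modes. They then solve an HMM with independent latents on rings, in which each token reveals the state with probability $\varepsilon$. For an unkeyed mode with eigenvalue $\alpha$, the mean Jacobian decays geometrically with ratio $(1-\varepsilon)\alpha$. This predicts the order of the latents, the points where two latents cross, and the peaks of their frequency-resolved $\omega$-J-lenses. They suggest that the lens may find belief states without supervision.

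The calculation depends on the fact that a token either erases a perturbation or leaves it alone. Most tokens do neither, and the filter is then nonlinear. How much can still be predicted from the hidden dynamics? We answer this by describing, up to closure, all the summable sequences of mean Jacobians that features with given dynamics can have. The upper bound is a short covariance argument. Most of the work is the construction showing that nothing stronger holds.

The closest earlier results are in linear filtering. Tanaka et al. (2017) describe by a linear matrix inequality the error covariances, at a single time, that linear sensors can achieve for a Gauss–Markov source. Our theorem is a counterpart for finite HMMs that covers all lags. Goodwin and Seron (1997) derive frequency-domain tradeoffs for linear estimators. The theory of filter stability asks whether a nonlinear filter forgets a perturbation, which it may fail to do even when the hidden chain mixes quickly (Kaijser, 1975; see Mehta, 2026). We bound the signed average response, which requires no forgetting.

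**Hidden Markov models.** Let $(X_t)_{t\in\mathbb Z}$ be a stationary, irreducible, aperiodic finite Markov chain. A *channel* draws tokens $Y_t$ from a finite alphabet, independently given the hidden path, with a law that depends only on $(X_{t-1},X_t)$. Put $\mathcal F_t=\sigma(Y_r:r\le t)$. A feature vector $\phi_t=\phi(X_t)\in\mathbb R^d$ is *closed* with matrix $A$ if

$$
\mathbb E\phi_t=0,\qquad \mathbb E\phi_t\phi_t^\top=I,\qquad \mathbb E[\phi_{t+1}\mid X_t]=A\phi_t .
$$

Then $A$ has operator norm $\|A\|\le1$ and spectral radius below one. The normalized real and imaginary parts of a Fourier mode on a ring are closed. So is an orthonormal basis of all centered functions, for any chain. The belief is $m_t=\mathbb E[\phi_t\mid\mathcal F_t]$, with covariance $B=\mathbb E m_tm_t^\top$.

**The lens of a Bayes filter.** Evidence enters a Bayes filter by addition to the log-belief. We therefore add $h^\top\phi(x)$ to the log-belief at time $0$ and run the filter on the same later tokens. The belief at time $\tau\ge0$ becomes

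$$
\frac{\mathbb E[\phi_\tau e^{h^\top\phi_0}\mid\mathcal F_\tau]}{\mathbb E[e^{h^\top\phi_0}\mid\mathcal F_\tau]} .
$$

Its Jacobian at $h=0$, in the context $c$ formed by the tokens, is $K(c,\tau)=\operatorname{Cov}(\phi_\tau,\phi_0\mid\mathcal F_\tau)$. Averaging over contexts gives

$$
k(\tau):=\mathbb E_cK(c,\tau)=\mathbb E\big[(\phi_\tau-m_\tau)\phi_0^\top\big],\qquad k(0)=I-B. \tag{1}
$$

Since $\phi_\tau-m_\tau$ is orthogonal to $m_0$, this is also the autocovariance of the filter's error, a familiar fact for Kalman filters (Anderson and Moore, 1979). Define

$$
J(z)=\sum_{\tau\ge1}k(\tau)z^\tau,\qquad |z|<1 .
$$

Whenever we evaluate $J$ on the unit circle, we assume $\sum_\tau\|k(\tau)\|<\infty$. Then $J(1)$ is the long-window J-lens and $J(e^{-\mathrm i\omega})$ is the $\omega$-J-lens. Like Ostrow et al. in their filter calculation, we sum over lags instead of averaging.

For their reveal channel, $k(\tau)=((1-\varepsilon)A)^\tau k(0)$. On each unkeyed mode this is their mean Jacobian up to a factor that does not depend on the lag (Section 2.1).

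## 2 Theory

We first derive a constraint that every channel obeys, and then show that it is the only one.

**A constraint shared by all channels.** Stack the features and beliefs as $\psi_t=(\phi_t,m_t)$. The Markov property, the tower property and Eq. (1) give, for $\tau\ge0$,

$$
\Gamma(\tau):=\mathbb E\psi_\tau\psi_0^\top=
\begin{pmatrix}A^\tau&A^\tau B\\ A^\tau-k(\tau)&A^\tau B\end{pmatrix}. \tag{2}
$$

Write $G=G(z)=(I-zA)^{-1}$ and

$$
S=G+G^*-I,\qquad S_B=GB+BG^*-B,\qquad C=G-I+BG^*-J. \tag{3}
$$

For $|z|<1$, the covariance matrix of $\sqrt{1-|z|^2}\sum_{t\ge0}z^t\psi_t$ is

$$
\boxed{\;M(z):=\sum_{\tau\ge0}\Gamma(\tau)z^\tau+\sum_{\tau\ge1}\Gamma(\tau)^\top\bar z^{\,\tau}
=\begin{pmatrix}S&C^*\\ C&S_B\end{pmatrix}\succeq0 .\;} \tag{4}
$$

Call a bounded sequence $k$ of real $d\times d$ matrices *admissible* for $A$ if $B:=I-k(0)$ is symmetric and Eq. (4) holds for all $|z|<1$. When $k$ is summable it suffices to check $|z|=1$, because $M$ is harmonic.

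**Keyed replicas.** Suppose the transition matrix $P$ of $X$ has positive entries and stationary law $\mu$. For $s<1$ close to one, write $P=sP'+(1-s)\mathbf 1\mu$, where $P'$ is a transition matrix. A *keyed replica* of $X$ is a hidden chain with three parts:

- Reset flags $E_t$, which are independent and equal to one with probability $1-s$.
- Copies $X^1_t,\dots,X^N_t$. When $E_t=1$ they are redrawn independently from $\mu$. Otherwise they move independently by $P'$.
- A key $W_t$, drawn uniformly and independently from a finite set at each step.

Each copy has the law of $X$, and

$$
\Phi_t=N^{-1/2}\sum_{i=1}^N\phi(X_t^i)
$$

is closed with the same matrix $A$ as $\phi$. A replica has no slower modes than $X$ (Appendix C).

**Theorem 2.1.** *Let $\phi$ be closed with matrix $A$.*

*(a) Under every channel, the mean Jacobians $k$ are admissible for $A$.*

*(b) Suppose $X$ has positive transition probabilities. For every summable sequence $k$ admissible for $A$ and every $\delta>0$, there are a keyed replica of $X$ and a channel for which the mean Jacobians $\tilde k$ of $\Phi$ satisfy*

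$$
\sum_{\tau\ge0}\|\tilde k(\tau)-k(\tau)\|<\delta .
$$

Part (a) was shown above, and part (b) is proved in Appendix A. We call a sequence *attainable* if it can be approximated as in (b). One such approximation controls $B$, every window and every frequency simultaneously.

The construction starts from a Gaussian process with covariance (2) and imitates it with a finite channel that has a long memory. Storing that memory in the hidden state would introduce new slow dynamics. We avoid this by passing it from one key to the next under a random mask. The idea comes from randomized encodings in cryptography (Kilian, 1988; Ishai and Kushilevitz, 2000). Unlike the keys of Ostrow et al., ours are not fully observed.

### 2.1 The lens of a single mode

A *mode* is a feature $u^*\phi$, where $u\in\mathbb C^d$ is a unit vector with $u^*A=\alpha u^*$. Its lens is $j(z)=u^*J(z)u$ and its *weight* is $|j(1)|$. Its *decodability* is $R=(u^*Bu)^{1/2}$, so $R^2$ is the fraction of its variance that the belief explains.

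Put $g=1/(1-\alpha z)$. Restricting Eq. (4) to the mode gives

$$
\big|\,j(z)-(g-1+R^2\bar g)\big|\le R\,(g+\bar g-1). \tag{5}
$$

A change of variable puts this in the form of the reveal-channel formula.

**Corollary 2.2.** *Consider a mode with eigenvalue $\alpha$ and decodability $R<1$, under any channel with summable $k$. For each $|z|=1$ there is a number $\beta=\beta(z)$ such that*

$$
\boxed{\;j(z)=(1-R^2)\frac{\beta z}{1-\beta z},\qquad
\left|\frac{\beta-\alpha}{1-\bar\alpha\beta}\right|\le R .\;} \tag{6}
$$

*Conversely, take a nonconstant Fourier mode of a ring latent with positive transition probabilities. For every $R\in[0,1)$ and every $\beta$ in this disc, with $\beta$ real if the mode is real, the sequence $k(\tau)=(1-R^2)\beta^\tau$ is attainable.*

For a complex mode, $\beta$ acts on $\mathbb R^2=\mathbb C$ by multiplication. The proof is in Appendix B.

The set of allowed $\beta$ is a disc centered at $\alpha$ in the hyperbolic metric of the unit disc. The reveal channel occupies one point of it, with

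$$
\beta=(1-\varepsilon)\alpha,\qquad R^2=\frac{\varepsilon}{1-(1-\varepsilon)|\alpha|^2}.
$$

Multiplying $j$ by $\alpha/(1-R^2)$ gives the normalization of Ostrow et al.

## 3 Limits on the Order and Frequency of Latents

### 3.1 When persistence determines the order

For real $\alpha\in(0,1)$ and $z=1$, Eq. (5) is the disc with diameter $[w_-,w_+]$, where

$$
w_\pm(\alpha,R)=\frac{(\alpha\pm R)(1\pm R)}{1-\alpha}. \tag{7}
$$

In particular, $w_-$ is a lower bound on the weight under every channel.

**Corollary 3.1.** *Consider Fourier modes of two independent ring latents with positive transition probabilities and eigenvalues $\alpha_1,\alpha_2\in(0,1)$. Fix $R_1,R_2\in[0,1)$.*

*(a) If $w_-(\alpha_1,R_1)>w_+(\alpha_2,R_2)$, the first mode has the larger weight under every channel with these decodabilities and summable $k$.*

*(b) If $w_-(\alpha_1,R_1)<w_+(\alpha_2,R_2)$, the second has the larger weight in some keyed replicas, with decodabilities arbitrarily close to $R_1,R_2$.*

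The threshold is simplest when $R_1=R_2=R$, because

$$
2w_\pm+1-R^2=(1\pm R)^2\,\frac{1+\alpha}{1-\alpha}.
$$

The order is forced when the correlation times $(1+\alpha)/(1-\alpha)$ differ by a factor greater than $\big(\frac{1+R}{1-R}\big)^2$, and no smaller factor suffices. If beliefs explain half the variance, this factor is about $34$.

The magnitude sweep of Ostrow et al. is far below this threshold. The table uses their nominal parameters and their normalization.

| Persistence | $\alpha$ | $R$ | Reported weight | Attainable weights at the same $\alpha,R$ |
|---|---|---|---|---|
| 0.80 | 0.683 | 0.565 | 0.82 | 0.16 to 6.2 |
| 0.90 | 0.768 | 0.616 | 1.23 | 0.31 to 11.9 |
| 0.95 | 0.811 | 0.650 | 1.50 | 0.42 to 17.9 |

The three weights can be chosen independently, so all six orders are attainable.

### 3.2 When the ω-lens sees a latent

The disc in Eq. (6) contains $0$ exactly when $R\ge|\alpha|$. If $R<|\alpha|$, no channel makes the mode vanish from any $\omega$-J-lens. If $R\ge|\alpha|$, it can vanish from all of them at once. The channel $Y_t=X_{t-1}$ is an exact example at the threshold.

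If $R>|\alpha|$, the disc contains numbers of every argument. For constant $\beta\neq0$, the function $|j(e^{-\mathrm i\omega})|$ peaks at $\omega=\arg\beta$. The peak of a complex Fourier mode can then be placed at any frequency, whatever the angular velocity of the latent.

## 4 Limits on Singular Values and Directions

The results of this section are proved in Appendices C and D.

### 4.1 Long memory must be incoherent

**Theorem 4.1.** *Put $R^2=\|B\|$. Under every channel,*

$$
\boxed{\;\|J(z)\|\le(1+R)^2\,\|(I-zA)^{-1}\|\le4\,\|(I-zA)^{-1}\| .\;} \tag{8}
$$

*For every $R\in(0,1)$ there is a sequence of finite models with $\|B\|\to R^2$ and $\|J(1)\|/\|(I-A)^{-1}\|\to(1+R)^2$. The constant $4$ is optimal even when $\phi$ must span all centered functions of the hidden state.*

When $\phi$ spans all centered functions, $\|(I-A)^{-1}\|$ is the relaxation time of the hidden chain. For a reversible chain it is the inverse spectral gap. The long-window product $a\rho_\tau\rho_c$ is thus at most four relaxation times, so any larger magnitude is offset by a loss of coherence.

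An example in the spirit of Kaijser (1975) shows that the magnitude alone has no such bound. Let $X_t=\pm1$ be a symmetric chain with eigenvalue $\alpha$, and emit $Y_t=X_tX_{t-1}$. Then $K(c,\tau)=Y_1\cdots Y_\tau$. A perturbation never shrinks, and its Lyapunov exponent across tokens is zero. Yet $J(1)=\alpha/(1-\alpha)$, as if there were no tokens. By Theorem 4.1, no channel can escape such cancellation.

### 4.2 The lens recovers a slow mode

The same inequality supports the proposal of unsupervised recovery when timescales are well separated. Suppose $A=\alpha\oplus A_f$ with $\alpha\in(0,1)$, so that the first coordinate $e_1$ is a mode decoupled from the rest. In a reversible chain every real mode splits off in this way. Put

$$
T=\frac1{1-\alpha},\qquad T_f=\|(I-A_f)^{-1}\|.
$$

**Theorem 4.2.** *Suppose $T_f\le T$, the first feature has decodability $R_1<\alpha$, and $k$ is summable. Every leading left or right singular vector $v$ of $J(1)$ satisfies*

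$$
\sin\angle(v,e_1)\le\frac{5}{(\alpha-R_1)(1-R_1)}\sqrt{\frac{T_f}{T}} .
$$

*The square root is optimal. For all $T\ge4$ and $1\le T_f\le T$, there is such a finite model with $d=2$ and $B$ arbitrarily close to $I/2$, whose leading right singular vector has*

$$
\tan\angle(v,e_1)>\frac1{20}\sqrt{\frac{T_f}{T}}.
$$

Under the reveal channel, independent latents occupy exactly separate blocks of the lens. Theorem 4.2 gives the worst-case order of the error once the tokens may mix them.

### 4.3 A hard window can create weight

Ostrow et al. cut the lags off at a finite $H$, which gives $J_H=\sum_{\tau=1}^Hk(\tau)$. Such sums need not obey the bound on the long-window lens.

**Theorem 4.3.** *Consider a real mode with $\alpha=0$ and decodability $R\in(0,1)$. Under every channel and for all $H\ge1$,*

$$
|J_H|\le\frac R\pi\log H+O(1).
$$

*For a fair sign redrawn at every step, and each $H$, some attainable sequence with decodability $R$ has*

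$$
J_H\ge\frac R\pi\log H-O_R(1).
$$

*In contrast, $\big|\sum_{\tau=1}^H(1-\tau/H)k(\tau)\big|\le R+R^2$ under every channel.*

The channel in the lower bound depends on $H$. The triangular weights in the last statement are those produced by averaging over all pairs of positions in a prompt, as in the original definition of the lens.

## 5 Discussion

We have characterized the mean Jacobians of Bayes filters for features with given dynamics. The result separates the conclusions that hold for all channels from those that depend on the reveal channel.

**What holds for all channels.** A slow mode that is imperfectly decoded has a large weight. If it is decoupled from the other features and much slower than them, the leading singular vectors find it. The long-window lens is large only when the hidden chain itself relaxes slowly.

**What depends on the channel.** The order and crossing points of latents with comparable timescales cannot be predicted from their dynamics and decodability. Nor can the peak frequency of a well-decoded latent.

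**Lyapunov modes.** A filter can remember a perturbation forever while tracking a variable that changes rapidly. Theorem 4.1 shows that the long-window lens stays small in that case. A small lens weight is therefore not evidence of short memory.

**Limitations.** Our results concern exact stationary filters, with log-beliefs as inputs and beliefs as outputs. They do not cover context-dependent input maps or log-probability outputs. They also do not automatically transfer to trained networks, whose lens can depend on behavior away from the activation manifold (Mackey et al., 2026). Our examples may need many copies and a large alphabet. For a fixed hidden chain without replication, fewer lenses may be possible.

## References

B. D. O. Anderson and J. B. Moore. *Optimal Filtering*. Prentice-Hall, 1979.

G. C. Goodwin and M. M. Seron. Fundamental design tradeoffs in filtering, prediction, and smoothing. *IEEE Transactions on Automatic Control*, 42:1240–1251, 1997.

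W. Gurnee et al. Verbalizable representations form a global workspace in language models. arXiv:2607.15495, 2026.

Y. Ishai and E. Kushilevitz. Randomizing polynomials: a new representation with applications to round-efficient secure computation. *FOCS*, 2000.

T. Kaijser. A limit theorem for partially observed Markov chains. *Annals of Probability*, 3:677–696, 1975.

J. Kilian. Founding cryptography on oblivious transfer. *STOC*, 1988.

E. Landau. Abschätzung der Koeffizientensumme einer Potenzreihe. *Archiv der Mathematik und Physik*, 21:42–50 and 250–255, 1913.

W. Mackey, B. C. Rinderspacher, P. Franaszczuk and D. L. Boothe. How to track your tangent space: the geometry of the linear representation hypothesis. arXiv:2611.34986, 2026.

P. G. Mehta. Duality theory for filter stability in hidden Markov models. arXiv:2610.15085, 2026.

M. Ostrow, D. Qian, T. J. B. Liu and I. Fiete. A mathematical theory of the Jacobian lens. arXiv:2610.31955, 2026.

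A. S. Shai, S. E. Marzen, L. Teixeira, A. G. Oldenziel and P. M. Riechers. Transformers represent belief state geometry in their residual stream. *NeurIPS*, 2024.

T. Tanaka, K.-K. K. Kim, P. A. Parrilo and S. K. Mitter. Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs. *IEEE Transactions on Automatic Control*, 62, 2017. arXiv:1411.7632.

W. Wang and F. Reid. Residual streams read, recurrent states remember: Jacobian lens on Mamba models. arXiv:2609.32102, 2026.

Y. Wu and S. Verdú. Functional properties of minimum mean-square error and mutual information. *IEEE Transactions on Information Theory*, 58, 2012.

S.-Q. Yan et al. Short horizons and sparse concepts: a mathematical view of the readout in the J-lens. arXiv:2608.25347, 2026.

## A Proof of Theorem 2.1(b)

For a real vector $x$, write $[x]_N=\lfloor2^Nx\rfloor \bmod 4^N$, coordinate by coordinate. We need a quantized version of the continuity of estimation error under additive noise (compare Wu and Verdú, 2012).

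**Lemma A.1.** *Let the random vectors $U_N$ converge to $U$ in $L^2$, and let $x_N\to x$ almost surely in $\mathbb R^p$. Let $\zeta$ be a nondegenerate Gaussian vector in $\mathbb R^p$, independent of all of these. Then*

$$
\mathbb E\operatorname{Cov}\big(U_N\mid[x_N+\zeta]_N\big)\to\mathbb E\operatorname{Cov}(U\mid x+\zeta).
$$

*Proof.* By polarization we may take $U$ scalar. For any observation, the root minimum mean-square error is 1-Lipschitz in $U\in L^2$. It therefore suffices to treat $U_N=U$ with $|U|\le b$ for a constant $b$.

The total variation distance $\Delta_N$ between the laws of $(U,x_N+\zeta)$ and $(U,x+\zeta)$ tends to zero. To see this, condition on $(U,x_N,x)$, and use continuity of translation in $L^1$ and dominated convergence. Optimal estimators are bounded by $b$. Hence replacing $[x_N+\zeta]_N$ by $[x+\zeta]_N$ changes the minimum mean-square error by at most $4b^2\Delta_N$.

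Finally, $[y]_{N+1}$ determines $[y]_N$, and $y$ is the limit of $2^{-N}$ times the representative of $[y]_N$ nearest zero. The $\sigma$-fields of $[x+\zeta]_N$ thus increase to that of $x+\zeta$, and martingale convergence applies. ∎

**Making room for resets.** Since $P$ is positive, $P=sP'+(1-s)\mathbf 1\mu$ for some $s<1$, and so $\|A\|\le s<1$. On the unit circle it follows that

$$
S=G(I-AA^\top)G^*\succ0.
$$

The sequence $k_\circ(\tau)=A^\tau/2$ has $S_B=C=S/2$, so its matrix $M$ is positive definite on the circle. Also $M$ is affine in $k$. After mixing a small multiple of $k_\circ$ into $k$, at arbitrarily small cost in $\ell^1$, we may assume $M\succ0$ on the circle.

By continuity, $k$ is then admissible for $A'=A/s$ whenever $s$ is close enough to one. Fix such an $s$ for which, in addition, $P'$ is a transition matrix, $\|A'\|<1$, and $\sum_\tau(1-s^\tau)\|k(\tau)\|$ is as small as desired. Under $P'$, the vector $\phi$ is closed with matrix $A'$. It remains to approximate the sequence $s^\tau k(\tau)$.

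**A Gaussian model.** Define $\Gamma$ by the right side of Eq. (2), with $A'$ in place of $A$, and set $\Gamma(-\tau)=\Gamma(\tau)^\top$. Its Fourier series is positive semidefinite. So $\Gamma$ is the covariance of a centered stationary real Gaussian sequence $(f_t,\hat f_t)$.

The blocks of Eq. (2) give two facts. First, $\xi_t=f_t-A'f_{t-1}$ is uncorrelated with, and hence independent of, $(f_r,\hat f_r)_{r<t}$. Second, $f_t-\hat f_t$ is independent of $(\hat f_r)_{r\le t}$. Thus, for $t,\tau\ge0$,

$$
\mathbb E[f_t\mid\hat f_0,\dots,\hat f_t]=\hat f_t,\qquad
\mathbb E\big[(f_t-\hat f_t)f_{t-\tau}^\top\big]=k(\tau).
$$

Fix $\eta>0$, and let $y_t$ be $\hat f_t$ plus independent $\mathcal N(0,\eta^2I)$ noise. Then $\mathbb E[f_t\mid y_0,\dots,y_t]=\mathbb E[\hat f_t\mid y_0,\dots,y_t]$. This estimates $\hat f_t$ at least as well as $y_t$ does, so it is within $\eta\sqrt d$ of $\hat f_t$ in $L^2$. Therefore

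$$
\big\|\mathbb E\operatorname{Cov}(f_t,f_r\mid y_0,\dots,y_t)-k(t-r)\big\|\le\eta\sqrt d,\qquad 0\le r\le t. \tag{9}
$$

Regress $y_t$ on the independent vectors $f_0,\xi_1,\xi_2,\dots$. The coefficient of $\xi_r$ vanishes for $r>t$, and by stationarity it depends only on $t-r$. Hence

$$
y_t=D_tf_0+\sum_{r=1}^tQ_{t-r}\xi_r+\zeta_t, \tag{10}
$$

where $(\zeta_t)_{t\ge0}$ is Gaussian and independent of $(f_t)_{t\ge0}$. Because of the added noise, every finite segment of $\zeta$ is nondegenerate.

**A finite channel with memory.** Fix $n$. Take the flags and $N$ copies of a replica with parameter $s$. Let $\mathcal Z=(\mathbb Z/4^N\mathbb Z)^d$, and define a register $Z_t=(Z_t(0),\dots,Z_t(n))\in\mathcal Z^{n+1}$ as follows.

- If $E_t=1$, draw a fresh copy of $(\zeta_0,\dots,\zeta_n)$ and set $Z_t(i)=[D_i\Phi_t+\zeta_i]_N$.
- If $E_t=0$, set $Z_t(i)=Z_{t-1}(i+1)+[Q_i(\Phi_t-A'\Phi_{t-1})]_N$, with $Z_{t-1}(n+1)=0$.

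Resets occur infinitely often in the past, so this defines a stationary process. For now, let the observer see $E_t$ and $O_t=Z_t(0)$.

The resets divide time into epochs. Within an epoch, count time from its reset. For $t\le n$ the recursion gives

$$
O_t=[x_t^N+\zeta_t]_N,\qquad
x_t^N=D_t\Phi_0+\sum_{r=1}^t2^{-N}\big\lfloor2^NQ_{t-r}(\Phi_r-A'\Phi_{r-1})\big\rfloor .
$$

In an uninterrupted epoch the copies are independent stationary $P'$-chains. By the central limit theorem, $(\Phi_0,\dots,\Phi_n)$ converges in law to $(f_0,\dots,f_n)$ as $N\to\infty$. By Skorokhod's theorem we may realize this convergence almost surely, independently of $\zeta$. It then also holds in $L^2$, because the second moments agree. By Eq. (10), $x_t^N\to y_t-\zeta_t$ almost surely.

For an uninterrupted epoch and $r\le t$, put

$$
\kappa_N(t,r)=\mathbb E\operatorname{Cov}(\Phi_t,\Phi_r\mid O_0,\dots,O_t).
$$

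Lemma A.1 and Eq. (9) give

$$
\limsup_{N\to\infty}\|\kappa_N(t,r)-k(t-r)\|\le\eta\sqrt d\qquad(t\le n).
$$

For all $t$, both $\kappa_N(t,r)$ and $k(t-r)$ have norm at most one, by Cauchy–Schwarz.

Given the flags, distinct epochs are independent, and they remain independent after conditioning on their outputs. So the Jacobian at lag $\tau$ vanishes if a reset occurs in $\{1,\dots,\tau\}$. The last reset at or before time $0$ is at $-r$ with probability $(1-s)s^r$. Consequently

$$
\tilde k(\tau)=s^\tau\sum_{r\ge0}(1-s)s^r\,\kappa_N(r+\tau,r),
$$

and

$$
\limsup_{N\to\infty}\sum_{\tau\ge0}\|\tilde k(\tau)-s^\tau k(\tau)\|
\le\frac{\eta\sqrt d}{1-s}+2(1-s)\sum_{r+\tau>n}s^{r+\tau}.
$$

The right side is arbitrarily small when $\eta$ is small and $n$ is large.

**Replacing the memory by keys.** The register obeys $Z_t=\Sigma_tZ_{t-1}+\ell_t$. Here $\Sigma_t$ is the zero map if $E_t=1$ and the left shift otherwise. Given all copies and flags, the increments $\ell_t$ are independent, and the law of $\ell_t$ depends only on the copies and flags at times $t-1$ and $t$.

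Let the keys $W_t$ be uniform on $\mathcal Z^{n+1}$, independent of each other and of everything above. Emit

$$
Y_t=\big(E_t,\ W_t(0),\ W_t-\Sigma_tW_{t-1}-\ell_t\big).
$$

This is a channel for the keyed replica. It uses two consecutive hidden states and fresh randomness, and it does not use the register.

Put $V_t=W_t-Z_t$. Conditionally on the whole path of copies, flags and register, the $V_t$ are independent and uniform. So the process $V$ is independent of that path. Moreover,

$$
Y_t=\big(E_t,\ O_t+V_t(0),\ V_t-\Sigma_tV_{t-1}\big).
$$

Any product of $n+1$ consecutive maps $\Sigma_t$ is zero. The first and third components of the tokens up to time $t$ therefore determine $V_r$ for all $r\le t$, and the second then determines $O_r$. Thus

$$
\mathcal F_t=\sigma(E_r,O_r,V_r:r\le t).
$$

Since $V$ is independent of $(\Phi,E,O)$, the belief about $\Phi_t$ is the same as for the observer who sees $(E,O)$. By Eq. (1), the mean Jacobians are the $\tilde k$ computed above. ∎

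## B Proofs of Corollaries 2.2 and 3.1

**The disc.** For a mode, $u^*Su=g+\bar g-1>0$, while

$$
u^*S_Bu=R^2(g+\bar g-1),\qquad u^*Cu=g-1+R^2\bar g-j.
$$

The corresponding $2\times2$ compression of $M$ is positive semidefinite exactly when Eq. (5) holds.

Let $|z|=1$ and put

$$
p=g-1-\frac{j}{1-R^2},\qquad q=\bar g+\frac{j}{1-R^2}.
$$

Eq. (5) reads $|p+R^2q|\le R|p+q|$. Since

$$
R^2|p+q|^2-|p+R^2q|^2=(1-R^2)\big(R^2|q|^2-|p|^2\big),
$$

it is equivalent to $|p|\le R|q|$.

This excludes $j=-(1-R^2)$, where $|p|=|g|$ and $|q|=|\alpha||g|$. Every other value of $j$ can be written as $(1-R^2)\beta z/(1-\beta z)$. Then

$$
p=\frac{(\alpha-\beta)z}{(1-\alpha z)(1-\beta z)},\qquad
q=\frac{1-\bar\alpha\beta}{(1-\bar\alpha\bar z)(1-\beta z)},
$$

so $|p|\le R|q|$ is the inequality in Eq. (6).

Conversely, every $\beta$ in the disc has $|\beta|<1$, so $k(\tau)=(1-R^2)\beta^\tau$ is summable. For a real mode, the equivalence just proved shows that $k$ is admissible. For a complex Fourier mode, take $\sqrt2$ times its real and imaginary parts as $\phi$. In the basis $u,\bar u$, all the blocks of $M$ are diagonal, with parameters $(\alpha,\beta)$ and $(\bar\alpha,\bar\beta)$. Both pairs satisfy the inequality in Eq. (6), so $k$ is again admissible. Theorem 2.1(b) completes the proof of Corollary 2.2. ∎

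**The order.** For $\alpha\in(0,1)$ and $z=1$, the disc (5) has center $(\alpha+R^2)/(1-\alpha)$ and radius $R(1+\alpha)/(1-\alpha)$. Hence

$$
\max(w_-,0)\le|j(1)|\le w_+,
$$

which proves Corollary 3.1(a).

Real values of $j(1)$ correspond to real $\beta$, so every weight in this range comes from a summable admissible sequence. Direct sums of admissible sequences are admissible. Give the first mode weight $\max(w_-(\alpha_1,R_1),0)$ and the second weight $w_+(\alpha_2,R_2)>0$. Applying Theorem 2.1(b) to the product chain proves part (b). The same argument works for any number of latents. ∎

## C Proofs of Theorems 4.1 and 4.2

For unit vectors $x,y$, Eqs. (3) and (4) give

$$
x^*S_Bx\le2\|B\|\,\|G^*x\|,\qquad y^*Sy\le2\|Gy\|,\qquad
|x^*Cy|^2\le(x^*S_Bx)(y^*Sy). \tag{11}
$$

We also use $0\preceq B\preceq I$, the identity $G-I=zAG$, and the two expressions

$$
J=(G-I)+BG^*-C=(G-I)(I-B)+S_B-C. \tag{12}
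$$

**The norm bound.** With $R^2=\|B\|$, the three terms in the first expression have norms at most $\|G\|$, $R^2\|G\|$ and $2R\|G\|$. This proves Eq. (8).

**Sharpness of the constant.** Take a symmetric binary latent with eigenvalue $\alpha\in(0,1)$. The value $J(1)=w_+(\alpha,R)$ is attainable. Its ratio to $\|G(1)\|$ is $(\alpha+R)(1+R)$, which tends to $(1+R)^2$ as $\alpha\to1$.

Now consider all centered functions of a replica's state. Write $\|\cdot\|_0$ for the operator norm on centered functions in $L^2$ of the stationary law. One step of the replica's transition operator $\tilde P$ is a contraction, and it produces a function of the copies alone. On centered functions of the copies, $\tilde P$ acts as $sP'^{\otimes N}$, whose norm is $s\|P'\|_0=\|P\|_0$. Therefore

$$
\|\tilde P^\tau\|_0\le\|P\|_0^{\tau-1}\qquad(\tau\ge1).
$$

For the binary latent, the replica thus has relaxation time at most $1+1/(1-\alpha)$. Its full lens has norm at least the weight of $\Phi$. Letting $\alpha,R\to1$ shows that the constant $4$ cannot be lowered. ∎

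**The angle bound.** Set $z=1$, so that $\|G\|=T$. Let $x,y$ be unit vectors with $y\perp e_1$. The four vectors $Gy$, $G^*y$, $(G-I)y$ and $(G-I)^*y$ all have norm at most $T_f$.

Apply Eq. (11) to the two expressions in Eq. (12), using Cauchy–Schwarz for the positive semidefinite matrix $S_B$ in the second. This gives

$$
|x^*Jy|\le2T_f+2\sqrt{TT_f},\qquad |y^*Jx|\le T_f+4\sqrt{TT_f}.
$$

Both are at most $5\sqrt{TT_f}$. If $Jv=\sigma_1u$ and $J^*u=\sigma_1v$ for unit vectors $u,v$, it follows that $|y^*u|$ and $|y^*v|$ are at most $5\sqrt{TT_f}/\sigma_1$. By Eq. (7),

$$
\sigma_1\ge J_{11}\ge(\alpha-R_1)(1-R_1)T.
$$

Taking the supremum over $y$ proves the bound.

**Sharpness of the angle.** Take two independent symmetric binary latents with eigenvalues $\alpha_1=1-1/T$ and $\alpha_2=1-1/T_f$. Put $h_i(z)=\sqrt{1-\alpha_i^2}/(1-\alpha_iz)$, and prescribe

$$
B=\tfrac12I,\qquad J(z)=\tfrac12(G-I)+\tfrac15\,z\,h_1(z)h_2(z)\,e_1e_2^\top .
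$$

On the unit circle, $S=\operatorname{diag}(|h_1|^2,|h_2|^2)$ and $S_B=S/2$. Also

$$
\|S^{-1/2}CS^{-1/2}\|\le\tfrac12+\tfrac15<\tfrac1{\sqrt2}.
$$

Thus $M\succeq0$, and the sequence is summable and admissible. At $z=1$,

$$
J=\begin{pmatrix}\alpha_1T/2&b\\0&\alpha_2T_f/2\end{pmatrix},\qquad
\tfrac15\sqrt{TT_f}\le b\le\tfrac25T,
$$

so $\sigma_1<T$. The matrix $J^\top J$ has positive entries. Its top eigenvalue is therefore simple, with a positive eigenvector $v$. The second row of the eigenvalue equation gives

$$
\frac{v_2}{v_1}\ge\frac{\alpha_1Tb}{2\sigma_1^2}>\frac1{20}\sqrt{\frac{T_f}{T}}.
$$

We also have $R_1=1/\sqrt2<3/4\le\alpha_1$. Both strict inequalities survive a sufficiently close approximation by Theorem 2.1(b). ∎

## D Proof of Theorem 4.3

We use the following theorem of Landau (1913). If $\Theta(z)=\sum_i\theta_iz^i$ satisfies $|\Theta|\le1$ on the open unit disc, then

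$$
\Big|\sum_{i=0}^H\theta_i\Big|\le L_H:=\sum_{i=0}^H\binom{2i}{i}^2 16^{-i}=\frac1\pi\log H+O(1).
$$

The sum equals $L_H$ for the finite Blaschke product $\Lambda_H(z)=z^Hp_H(1/z)/p_H(z)$, where $p_H(z)=\sum_{i=0}^H\binom{2i}{i}(z/4)^i$.

**Upper bounds.** Take the mode itself as $\phi$, so that $d=1$ and $A=0$. Then $S=1$, $S_B=R^2$ and $C=R^2-J$. Admissibility says exactly that

$$
J=R^2-R\,\Theta,\qquad |\Theta|\le1,\qquad \Theta(0)=R, \tag{13}
$$

for a holomorphic $\Theta$ with real coefficients. Landau's theorem gives $|J_H|\le RL_H+R^2$.

For $r<1$, the sum $\sum_{\tau=1}^H(1-\tau/H)k(\tau)r^\tau$ is an average of $J$ over the circle $|z|=r$ against the Fejér kernel, which is a probability density. Its modulus is therefore at most $\sup|J|\le R+R^2$. Now let $r\to1$.

**Lower bound.** Choose $b>0$ with $(1+b)^{-2}=R$, and put $q(z)=b/(1+b-z)$. Since $\operatorname{Re}(1-z)\ge0$ on the disc,

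$$
|q|^2+|1-q|^2=\frac{b^2+|1-z|^2}{|b+1-z|^2}\le1 .
$$

Hence

$$
\Theta=(1-q)^2-zq^2\Lambda_H
$$

satisfies the conditions in Eq. (13). It is rational, with real coefficients and no poles in the closed disc. The resulting sequence is summable and admissible, and so it is attainable.

The coefficients of $(1-q)^2$ have absolute sum at most $4$. Write $zq^2=\sum_ic_iz^i$. Then $c_i\ge0$, $\sum_ic_i=1$ and $\sum_iic_i=1+2/b$.

Let $s_i$ be the sum of the coefficients of $\Lambda_H$ through degree $i$, with $s_i=0$ for $i<0$. Each coefficient has modulus at most one, so $|s_{H-i}-L_H|\le i$. The coefficients of $zq^2\Lambda_H$ through degree $H$ therefore sum to

$$
\sum_ic_is_{H-i}\ge L_H-1-2/b.
$$

It follows that

$$
J_H\ge R\,(L_H-5-2/b)=\frac R\pi\log H-O_R(1).\qquad ∎
$$
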